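# On Finite-Dimensional Exact Calculi for Nonsmooth Functions and the Directed Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** The Mordukhovich and Clarke subdifferentials obey their calculus rules as inclusions, whereas the directed subdifferential obeys them as equalities. We ask which generalized derivatives have the second property. By an exact calculus we mean a linear operator on germs of Lipschitz functions whose value on a maximum is determined by its values on the two arguments. We prove that every finite-dimensional exact calculus on differences of convex (DC) functions on $\mathbb R^n$ consists, up to a linear change of coordinates, of finitely many components of the directed subdifferential. It determines a Mordukhovich subgradient of every DC function if and only if these components include a lexicographic gradient. We also classify the finite-dimensional exact calculi on all Lipschitz germs.

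For Lipschitz functions with $k$ nested directional derivatives, a finite-dimensional exact calculus that determines a Clarke or Mordukhovich subgradient of every function exists if and only if $n\le k+1$. For semismooth functions the condition is $n\le2$. For $n\ge3$, every exact calculus of dimension $N\ge1$ has worst-case error at least $N^{-2/(n-2)}$ on 1-Lipschitz semismooth functions. Finally, for $n\ge2$, an exact calculus of any dimension that determines the whole Mordukhovich subdifferential of every DC function must retain the entire germ.

**2020 Mathematics Subject Classification.** Primary 49J52; Secondary 26B25, 46A40, 52A20, 65D25

**Key words:** directed subdifferential, Mordukhovich subdifferential, lexicographic gradient, exact calculus rules, semismooth functions, vector lattices

## 1 Introduction

The Mordukhovich subdifferential provides sharp optimality conditions and has a calculus for all locally Lipschitz functions [16, 21]. Its rules, however, are inclusions. The subdifferentials of $f$ and $g$ do not determine that of $f+g$, so one cannot differentiate a formula by working through it one operation at a time.

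The directed sets of Baier and Farkhi [1, 2] lead to a subdifferential whose rules are equalities. It was defined for differences of convex (DC) functions in [3] and extended to larger classes in [5, 6, 7]. Baier, Farkhi and Roshchina [4] showed that in two dimensions it determines the Mordukhovich subdifferential of the directional derivative of a DC function. Nesterov's lexicographic gradients [18] also obey exact rules, and Khan and Barton [12] built a forward mode of automatic differentiation on them. Khan [11] proved that both theories cover the same locally Lipschitz functions.

Both constructions take directional derivatives of directional derivatives, as many times as there are variables. This raises three questions. Is there any other way to obtain exact rules? Can subgradients be computed by exact rules with fewer derivatives, for instance for all semismooth functions? Could a richer exact calculus give the Mordukhovich subdifferential of the function itself, which [4, Example 4.3] shows to be out of reach of directed sets?

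We answer these questions in an axiomatic setting. An *exact calculus* is a linear operator $D$ on germs of Lipschitz functions such that $D\max(f,g)$ depends only on $Df$ and $Dg$. No formula for this dependence is prescribed, and no continuity or invariance of $D$ is assumed. The dimension of its range is the number of reals that a forward computation carries for each intermediate result. The first two questions are answered for finite-dimensional calculi and the third for all calculi.

Theorem 3.5 shows that on DC functions, and on Lipschitz quasidifferentiable or lexicographically smooth functions, every finite-dimensional exact calculus is a finite part of the directed subdifferential. The recursion in the definition of directed sets is therefore forced by the sum and maximum rules. The same theorem classifies the finite-dimensional calculi on all Lipschitz germs. By Theorem 3.7, lexicographic gradients are the only selections of the Clarke subdifferential of DC functions that obey a sum rule and a maximum rule. Theorem 3.9 answers the third question negatively for $n\ge2$, unless the calculus stores the whole germ.

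The second question is settled in Theorem 3.12. On Lipschitz functions of $n$ variables with $k$ nested directional derivatives, a finite-dimensional exact calculus can deliver a subgradient of every function precisely when $n\le k+1$. Beyond this threshold we give lower and upper bounds for the attainable error. For semismooth functions the threshold is two dimensions, and for $n\ge3$ an error of half the Lipschitz constant already requires $2^{(n-2)/2}$ numbers (Corollary 3.13). For DC functions, $n$ numbers give no error at all. These lower bounds concern deterministic methods; see Example 4.4.

The closest earlier work is algebraic. For piecewise linear functions, the classification amounts to Panti's description of the prime ideals of free vector lattices [19]. The new point for DC and Lipschitz germs is that finite dimension forces every remainder term to be discarded, at each level of the recursion. In the smooth analogue, the theory of Weil algebras [14], higher-order terms survive. Lexicographic selections of convex sets were studied by Živaljević [23]. Khan and Yuan [13] obtained a Clarke subgradient in the plane from four directional derivatives and observed that their formula fails in $\mathbb R^3$. Our lower bound uses the familiar idea of a resisting oracle [17]. Lower bounds in other models, based on running time or on oracle queries, can be found in [8, 9].

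Section 2 contains the definitions and the standard facts that we use. The results are proved in Sect. 3. Section 4 illustrates them and their hypotheses, and Sect. 5 lists what remains open.

## 2 Preliminaries

Throughout, $E$ is a Euclidean space of dimension $n$ with unit sphere $\mathcal S(E)$. We write $f^+=\max(f,0)$ and $f^-=(-f)^+$. For a locally Lipschitz function $f$, the *Fréchet*, *Mordukhovich*, *symmetric* and *Clarke subdifferentials* are

$$\partial_Ff(x)=\{v\mid f(x+h)\ge f(x)+\langle v,h\rangle+o(|h|)\},\qquad \partial_Mf(x)=\operatorname*{Lim\,sup}_{y\to x}\partial_Ff(y),$$

$$\partial^0_Mf(x)=\partial_Mf(x)\cup\big(-\partial_M(-f)(x)\big),\qquad \partial_{Cl}f(x)=\operatorname{co}\partial_Mf(x).$$

Let $\mathcal L_0(E)$ be the space of germs at $0$ of Lipschitz functions with $f(0)=0$. Inequalities between germs are understood near $0$. A function is studied at another point $x$ through the germ $f_x=f(x+\cdot)-f(x)$. A *class* is a linear subspace of $\mathcal L_0(E)$ that contains the linear functions and is closed under maxima. Convex germs are always assumed to vanish at $0$.

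If $f\in\mathcal L_0(E)$ is directionally differentiable at $0$, we write $f'=f'(0;\cdot)$. Then $f=f'+o(|x|)$. For $k\ge1$ put

$$\mathcal L_k(E)=\{f\in\mathcal L_0(E)\mid f'\text{ exists and }(f')_x\in\mathcal L_{k-1}(E)\text{ for all }x\in E\}.$$

These are the germs with *$k$ nested directional derivatives*. The spaces decrease with $k$ and contain all smooth and all convex germs. They are closed under composition, by induction on $k$ and the identities $(g\circ F)'=g'\circ F'$ and $(g'\circ F')_x=(g')_{F'(x)}\circ(F')_x$. In particular, they are classes. The DC germs, the Lipschitz quasidifferentiable germs and the lexicographically smooth germs form classes contained in $\mathcal L_n(E)$.

For $f\in\mathcal L_k(E)$ with $k\ge1$ and $l\in\mathcal S(E)$, define $R_lf\in\mathcal L_{k-1}(l^\perp)$ by

$$R_lf(y)=f'(l+y)-f'(l).$$

A *flag* is an orthonormal sequence $w=(l_1,\dots,l_j)$ with $j\ge1$. It is *complete* if $j=n$. For $f\in\mathcal L_j(E)$ set

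$$a_w(f)=(R_{l_{j-1}}\cdots R_{l_1}f)'(l_j).$$

Let $\delta^*(l,A)$ and $Y(l,A)$ denote the support function and the supporting face of a convex compact set $A$. If $f$ is convex and $A=\partial f(0)$, then

$$a_w(f)=\delta^*\big(l_j,\,Y(l_{j-1},\dots Y(l_1,A)\dots)\big).\tag{1}$$

These are the components of the directed set associated with $A$ in [1]. In general, the numbers $a_w(f)$ are the components of the *directed subdifferential* of $f$ at $0$ [3, 6]. For a complete flag $w$, the *lexicographic gradient* [18] is

$$\nabla_wf=\sum_{j=1}^na_{(l_1,\dots,l_j)}(f)\,l_j .$$

Arbitrary Lipschitz germs require a substitute for $f'$. A *scale* is an ultrafilter $U$ on $(0,1)$ that converges to $0$. The limit

$$f^U(h)=\lim_{U}f(th)/t$$

exists locally uniformly in $h$. It is linear in $f$, commutes with maxima, and equals $f'$ whenever $f'$ exists. Put $R_{U,l}f=(f^U)_l\in\mathcal L_0(E)$. A *word* is a sequence $w=((U_1,l_1),\dots,(U_j,l_j))$ of scales and unit vectors, of any length and with no orthogonality condition. Set

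$$b_w(f)=(R_{U_{j-1},l_{j-1}}\cdots R_{U_1,l_1}f)^{U_j}(l_j).$$

If $f'(l)>g'(l)$, then $R_l\max(f,g)=R_lf$. If $f'(l)=g'(l)$, then $R_l\max(f,g)=\max(R_lf,R_lg)$. The same holds for $R_{U,l}$. This gives the *lexicographic maximum rule*: along the initial segments of a flag or a word, the components of $\max(f,g)$ form the lexicographic maximum of those of $f$ and those of $g$.

Call $f$ *$\Lambda$-homogeneous*, for a fixed $\Lambda>1$, if $f(\Lambda x)=\Lambda f(x)$. Along any scale $U$, the numbers $\log_\Lambda t$ converge modulo $1$. Hence there is $c=c(U,\Lambda)>0$ with

$$f^U(h)=f(ch)/c\quad\text{for all $\Lambda$-homogeneous Lipschitz } f.\tag{2}$$

If continuous functions $f_j$ converge locally uniformly to $\varphi$, then every $v\in\partial_F\varphi(h)$ is a limit of vectors $v_j\in\partial_Ff_j(h_j)$ with $h_j\to h$ (see [21, Chap. 8]). Applied to difference quotients, this yields

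$$\partial_Ff^U(h)\subset\partial_Mf(0)\qquad(h\in E).\tag{3}$$

The following lemma is our source of subgradients.

**Lemma 2.1.** *(i) If $f\in\mathcal L_1(E)$ and $l\in\mathcal S(E)$, then $f'(l)\,l+\partial_M(R_lf)(0)\subset\partial_Mf(0)$. The same holds with $\partial_{Cl}$ in place of $\partial_M$.*

*(ii) If $g\in\mathcal L_0(\mathbb R)$, then $g^U(1)\in\partial_Mg(0)$ for every scale $U$.*

*Proof.* (i) Let $p\in\partial_F(R_lf)(y)$. By positive homogeneity, $p+(f'(l+y)-\langle p,y\rangle)l$ belongs to $\partial_Ff'(l+y)$, and hence to $\partial_Mf(0)$ by (3). Let $y\to0$. The Clarke version follows by taking convex hulls.

(ii) After subtracting a linear function, assume $g^U(1)=0$. Given $\varepsilon>0$, choose $t_1,t_2,t_3\in(0,\varepsilon)$ with $2t_1\le t_2\le t_3/2$ and $|g(t_i)|\le\varepsilon t_i$. The function $g(t)+4\varepsilon|t-t_2|$ is smaller at $t_2$ than at $t_1$ and $t_3$. This remains true if $|t-t_2|$ is replaced by a sufficiently close smooth 1-Lipschitz function. At an interior minimizer on $[t_1,t_3]$, the function $g$ has a Fréchet subgradient of modulus at most $4\varepsilon$. □

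In particular, $\nabla_wf\in\partial_Mf(0)$ for all $f\in\mathcal L_n(E)$ and all complete flags $w$.

**Definition 2.2.** An *exact calculus*, or simply a *calculus*, on a class $\mathcal F$ is a linear map $D$ from $\mathcal F$ onto a vector space $V$ such that $D\max(f,g)$ depends only on the pair $(Df,Dg)$. We put $\dim D=\dim V$. Two calculi are *equivalent* if they have the same kernel, that is, if they differ by a linear isomorphism. A map $D$ *yields* elements of a subdifferential $\partial$ if there is a map $\sigma:V\to E$, not assumed linear or continuous, with $\sigma(Df)\in\partial f(0)$ for all $f\in\mathcal F$.

**Lemma 2.3.** *A linear surjection $D:\mathcal F\to V$ is a calculus if and only if $u,v\in\mathcal F$, $Du=0$ and $|v|\le|u|$ imply $Dv=0$.*

*Proof.* Let $D$ be a calculus and $Du=0$. Then $D|u|=D\max(u,-u)=D\max(0,0)=0$. If $|v|\le|u|$, then $v=\max(\min(v,|u|),-|u|)$, so $Dv=D\max(\min(v,0),0)=0$. The converse follows from

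$$|\max(f,g)-\max(\hat f,\hat g)|\le|f-\hat f|+|g-\hat g|.\qquad\square$$

*Remark 2.4.* The same estimate gives a full chain rule. If $g$ is Lipschitz, then $D(g(f_1,\dots,f_m))$ depends only on $g$ and $Df_1,\dots,Df_m$, whenever the compositions lie in $\mathcal F$.

Linearity is no restriction either. If any map $D$ has exact rules for sums and scalar multiples, these rules make its range a vector space and $D$ linear. If this range is a subset of $\mathbb R^N$ and the two rules are continuous, its dimension is at most $N$ by invariance of domain.

By Lemma 2.3, the kernel of a calculus is an order ideal. Thus $V$ is a vector lattice and $D$ is a lattice homomorphism. For a vector lattice $V'$, let $\mathbb R\circ V'$ be the space $\mathbb R\times V'$ in which $(\alpha,v)\ge0$ means that $\alpha>0$, or that $\alpha=0$ and $v\ge0$. We use the following classical theorem [22, Chap. II, §3]:

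*Every nonzero finite-dimensional vector lattice is isomorphic to a finite product of lattices of the form $\mathbb R\circ V'$.*

We call a calculus with range $\mathbb R\circ V'$ *local*, and its first coordinate $\chi$ the *leading functional*. Every nonzero finite-dimensional calculus thus splits into local calculi $D_1,\dots,D_r$ with linearly independent leading functionals, and

$$\ker D=\bigcap_i\ker D_i,\qquad \dim D=\sum_i\dim D_i.\tag{4}$$

We also need one consequence of finite dimension. For nonnegative $p_1,p_2,\ldots\in\mathcal F$,

$$\dim D<\infty\ \text{ and }\ m\,Dp_j\le Dp_{j+1}\ \text{ for all }m,j\in\mathbb N\quad\Longrightarrow\quad Dp_1=0.\tag{5}$$

Indeed, if $Dp_1\neq0$, then all $Dp_j$ are positive and nonzero. A linear relation among them would give $Dp_{j+1}\le C\,Dp_j$ for some $j$ and $C$, contrary to the hypothesis.

## 3 Exact Calculi and the Directed Subdifferential in $\mathbb R^n$

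We first show that a local calculus looks in one direction and along one scale.

**Lemma 3.1.** *Let $D$ be a local calculus on a class $\mathcal F$, with leading functional $\chi$.*

*(i) There are $c>0$, a scale $U$ and $l\in\mathcal S(E)$ such that $\chi(f)=cf^U(l)$ for all $f\in\mathcal F$.*

*(ii) Let $q\in\mathcal F$, $\chi(q)=0$ and $\delta>0$. If $f\in\mathcal F$ vanishes at all points $x$ near $0$ with $|q(x)|<\delta|x|$, then $Df=0$.*

*Proof.* In orthonormal coordinates put $\nu(x)=\max_i|x_i|$. Then $\nu\in\mathcal F$, and every $|f|$ is bounded by a multiple of $\nu$. Since $\chi$ is a nonzero lattice homomorphism, $\chi(\nu)>0$.

(i) Consider the sets $\{x\mid 0<|x|<r,\ |q(x)|<\delta|x|\}$ with $\chi(q)=0$ and small $r,\delta>0$. They are nonempty, since otherwise $0=\chi(|q|)\ge\delta\chi(\nu)$. Passing to $|q_1|+\dots+|q_m|$ shows that they have the finite intersection property. Take an ultrafilter containing them. Let $l$ be the limit of $x/|x|$ along it, and let $U$ be its image under $x\mapsto|x|$. By Lipschitz continuity, $q^U(l)=0$ whenever $\chi(q)=0$. Apply this to $q=f-\chi(f)\nu/\chi(\nu)$.

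(ii) The germ $g=|q|-\delta\nu/2$ has $\chi(g)<0$. Hence $Dg\le0$ and $D(g^+)=0$. Wherever $f\neq0$ we have $g\ge\delta|x|/2$. Thus $|f|\le Cg^+$, and Lemma 2.3 applies. □

The next lemma shows that, in the presence of all convex germs, a finite-dimensional calculus is automatically of first order.

**Lemma 3.2.** *Let $D$ be a finite-dimensional calculus on a class $\mathcal F$ that contains all convex germs.*

*(i) If $f\in\mathcal F$ and $f=o(|x|)$, then $Df=0$.*

*(ii) Let $\mathcal G\supset\mathcal F$ be a class in which every germ differs by $o(|x|)$ from a germ in $\mathcal F$. Then $D$ extends to a calculus on $\mathcal G$ with the same range.*

*Proof.* (i) The function $\omega(t)=\sup_{0<|x|\le t}|f(x)|/|x|$ is nondecreasing and tends to $0$ as $t\downarrow0$. Therefore the germs

$$p_j(x)=\int_0^{2|x|}\omega(t)^{1/j}\,dt$$

are convex. They satisfy $|f|\le p_1$ and $p_j(x)\le\omega(2|x|)^{1/(j(j+1))}p_{j+1}(x)$. So $mp_j\le p_{j+1}$ as germs for every $m$. By (5), $Dp_1=0$, and hence $Df=0$.

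(ii) Put $Dg=Df$ if $f\in\mathcal F$ and $g-f=o(|x|)$. By (i) this is well defined, and it is a linear lattice homomorphism. □

We can now derive the recursion on which directed sets are based.

**Lemma 3.3.** *Let $\mathcal F\subset\mathcal L_1(E)$ be a class containing all convex germs. For each unit vector $l$, the space $R_l\mathcal F$ is a class containing all convex germs on $l^\perp$. If $D$ is a finite-dimensional local calculus on $\mathcal F$, there are $l\in\mathcal S(E)$ and a calculus $D'$ on $R_l\mathcal F$ with $\dim D'=\dim D-1$ such that*

$$Df=0\iff f'(l)=0\ \text{ and }\ D'(R_lf)=0.$$

*Proof.* Since $R_l\langle l,\cdot\rangle=0$, the space $R_l\mathcal F$ is the image of $\mathcal F^l=\{f\in\mathcal F\mid f'(l)=0\}$. On $\mathcal F^l$ the map $R_l$ commutes with maxima, so this image is closed under maxima. A convex germ on $l^\perp$ has the form $\max_{(p,c)\in K}(\langle p,y\rangle+c)$ with $K$ compact. It is the image under $R_l$ of the support function of $\{p+cl\mid(p,c)\in K\}$. This proves the first assertion.

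By Lemma 3.1(i), the leading functional of $D$ is a positive multiple of $f\mapsto f'(l)$ for some unit vector $l$. Suppose $f\in\mathcal F^l$ and $R_lf=0$. With $q(x)=|x|-\langle l,x\rangle$, the function $f'$ vanishes on a cone $\{q<2\delta|x|\}$. For large $C$ it follows that

$$\big(|f|-C(q-\delta|x|)^+\big)^+=o(|x|).$$

This germ lies in $\ker D$ by Lemma 3.2(i), and $(q-\delta|x|)^+$ does so by Lemma 3.1(ii). Hence $Df=0$.

Consequently, $D'(R_lf)=Df$ for $f\in\mathcal F^l$ defines a linear lattice homomorphism from $R_l\mathcal F$ onto $\{0\}\times V'$. □

For arbitrary Lipschitz germs, the remainder is small only along the scale $U$, so Lemma 3.2 no longer suffices. The following lemma overcomes this.

**Lemma 3.4.** *Let $D$ be a finite-dimensional local calculus on $\mathcal L_0(E)$. There are a scale $U$, a unit vector $l$ and a calculus $D'$ on $\mathcal L_0(E)$ with $\dim D'=\dim D-1$ such that*

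$$Df=0\iff f^U(l)=0\ \text{ and }\ D'(R_{U,l}f)=0.$$

*Proof.* Take $U$ and $l$ from Lemma 3.1(i). Suppose that $f^U$ vanishes on the closed ball of radius $2\delta$ about $l$, where $0<\delta\le1/2$. We show that $Df=0$. We may assume that $f$ is 1-Lipschitz on $E$. Define

$$q(x)=\max_{|z-x|\le2\delta|x|}|f(z)|,\qquad p_j(x)=\sup_{z\ne0}\Big(\frac{|f(z)|}{|z|}\Big)^{1/j}\big(\delta|z|-|x-z|\big)^+ .$$

These functions are Lipschitz and vanish at $0$. Moreover, $q^U(l)=0$, and the choice $z=x$ gives $p_1\ge\delta|f|$.

A point $z$ that contributes to $p_j(x)$ satisfies $|x|/2\le|z|\le2|x|$ and $|z-x|\le2\delta|x|$. Hence $|f(z)|/|z|\le2q(x)/|x|$, and

$$p_j(x)\le\big(2q(x)/|x|\big)^{1/(j(j+1))}\,p_{j+1}(x).$$

For all $m$ and $j$, the function $(mp_j-p_{j+1})^+$ therefore vanishes on a set $\{q<\eta|x|\}$ with $\eta>0$. Lemma 3.1(ii) gives $m\,Dp_j\le Dp_{j+1}$. By (5), $Dp_1=0$, so $Df=0$.

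As before, put $D'(R_{U,l}f)=Df$ for germs with $f^U(l)=0$. By (2), every 2-homogeneous Lipschitz function has the form $f^U$. Such a function can be prescribed to equal any given Lipschitz function near $l$. Thus $D'$ is defined on all of $\mathcal L_0(E)$. □

A finite set of flags, or of words, is called a *forest* if it contains all nonempty initial segments of its members. Our first main result describes the finite-dimensional calculi.

**Theorem 3.5.** *(i) Let $\mathcal F\subset\mathcal L_n(E)$ be a class containing all convex germs. Every finite-dimensional calculus $D$ on $\mathcal F$ is equivalent to*

$$D_W:f\mapsto(a_w(f))_{w\in W}$$

*for a unique forest $W$ of flags, and $|W|=\dim D$. Conversely, every $D_W$ is a calculus.*

*(ii) Every finite-dimensional calculus $D$ on $\mathcal L_0(E)$ is equivalent to $f\mapsto(b_w(f))_{w\in W}$ for a forest $W$ of words with $|W|=\dim D$. Conversely, every forest of words defines a calculus.*

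*Proof.* The converse statements follow from the lexicographic maximum rule.

For existence we use induction on $\dim D$, simultaneously for all spaces $E$. The zero calculus corresponds to the empty forest. Otherwise split $D$ as in (4) and apply Lemma 3.3, respectively Lemma 3.4, to each $D_i$. In case (i) we have $R_{l_i}\mathcal F\subset\mathcal L_{n-1}(l_i^\perp)$, so in both cases the induction hypothesis gives a forest $W_i$ for $D_i'$. Form $W$ from the roots $l_i$, respectively $(U_i,l_i)$, and the members of $W_i$ preceded by their root. The roots are distinct because the leading functionals are independent. Hence $|W|=\sum_i(1+\dim D_i')=\dim D$.

For uniqueness in (i), it suffices to show that the functionals $a_w$ are linearly independent on differences of sublinear functions. Let $l_1,\dots,l_r$ be distinct unit vectors, let $c_i\in\mathbb R$, and let $\varphi_i$ be differences of sublinear functions on $l_i^\perp$. Denote the orthogonal projection onto $l_i^\perp$ by $P_i$. For small $\delta>0$ and large $C$, the function

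$$f(x)=\min_i\Big(c_i\langle l_i,x\rangle+\varphi_i(P_ix)+C\big((1-\delta)|x|-\langle l_i,x\rangle\big)^+\Big)$$

is a difference of sublinear functions with $f(l_i)=c_i$ and $R_{l_i}f=\varphi_i$. Independence follows by induction on $n$. □

The theorem also characterizes the embedding of convex sets into directed sets.

**Corollary 3.6.** *Let $\Phi$ map the nonempty convex compact subsets of $E$ to $\mathbb R^N$. Assume that $\Phi$ is Minkowski additive and positively homogeneous, and that $\Phi(\operatorname{co}(A\cup B))$ depends only on $\Phi(A)$ and $\Phi(B)$. Then there is a forest $W$ such that $\Phi(A)$ is the image of the numbers (1), $w\in W$, under a fixed injective linear map.*

*Proof.* The formula $D(g-h)=\Phi(\partial g(0))-\Phi(\partial h(0))$, with $g,h$ convex, defines a linear map on DC germs. Two germs with the same image can be written as $g_1-h$ and $g_2-h$ with $\Phi(\partial g_1(0))=\Phi(\partial g_2(0))$. Now $(g_i-h)^+=\max(g_i,h)-h$, and the subdifferential of $\max(g_i,h)$ at $0$ is $\operatorname{co}(\partial g_i(0)\cup\partial h(0))$. So $D(f^+)$ depends only on $Df$. Since $\max(f,g)=g+(f-g)^+$, the map $D$ is a calculus, and Theorem 3.5(i) applies. □

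Next we determine which of these calculi produce subgradients.

**Theorem 3.7.** *Let $\mathcal F\subset\mathcal L_n(E)$ be a class containing all convex germs.*

*(i) For a forest $W$ of flags, the following are equivalent: $D_W$ yields elements of $\partial_M$; $D_W$ yields elements of $\partial_M^0$; $W$ contains a complete flag.*

*(ii) Let $G:\mathcal F\to E$ be any map with $Gf\in\partial_{Cl}f(0)$ for all $f$, such that $G(f+g)$ and $G\max(f,g)$ depend only on $(Gf,Gg)$. Then $G=\nabla_w$ for a complete flag $w$.*

*Proof.* (i) If $W$ contains a complete flag $w$, then $D_Wf$ determines $\nabla_wf\in\partial_Mf(0)\subset\partial^0_Mf(0)$.

Suppose that $W$ contains no complete flag. Choose distinct hyperplanes $\ker\mu_1,\dots,\ker\mu_r$, with $r\ge1$, such that each flag in $W$ lies in one of them. Put

$$u(x)=\operatorname{sgn}\Big(\prod_i\mu_i(x)\Big)\min_i|\mu_i(x)|.$$

This function is continuous, piecewise linear and positively homogeneous, so $u\in\mathcal F$. It vanishes on the span of each $w\in W$, whence $D_Wu=0$.

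The function $u$ has no local extremum. Where $u\ne0$, this follows from homogeneity. Every neighborhood of a zero contains a point lying on exactly one hyperplane, and $u$ changes sign there. A piecewise linear function has only finitely many different Fréchet subdifferentials, and one of them contains $0$ only at a local minimizer. Hence $0\notin\partial_M^0u(0)$. But the zero function has the same image as $u$ and forces $\sigma(0)=0$.

(ii) We have $G\langle p,\cdot\rangle=p$, so $f$ and $\langle Gf,\cdot\rangle$ have the same image. It follows that $G(f+g)=Gf+Gg$. The additive map $\lambda\mapsto G(\lambda f)$ is locally bounded, hence linear. Thus $G$ is a calculus of dimension $n$, equivalent to some $D_W$ with $|W|=n$.

Let $\mu=\langle p,\cdot\rangle\neq0$. Then $G(\mu^+)=\alpha p$ and $G(\mu^-)=(\alpha-1)p$ with $\alpha\in[0,1]$. Both vectors are nonnegative in the lattice $G(\mathcal F)$, so $\alpha\in\{0,1\}$. Therefore one of $\mu^+,\mu^-$ lies in $\ker G$.

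Suppose that $W$ contains $(l_1,\dots,l_j,l)$ and $(l_1,\dots,l_j,\hat l)$ with $j\ge0$ and $l\ne\hat l$. For $p=l-\hat l$, the first of these components is positive on $\mu^+$ and the second is positive on $\mu^-$. This is a contradiction. So $W$ consists of the initial segments of one complete flag $w$. The maps $G$ and $\nabla_w$ have the same kernel and agree on linear functions, so they coincide. □

For Mordukhovich subgradients of piecewise linear functions, the sum rule alone already forces a lexicographic gradient. No bound on the dimension is needed here.

**Proposition 3.8.** *Let $D$ be any linear map on the space of positively homogeneous piecewise linear functions on $E$. If $D$ yields elements of $\partial_M$, then $\ker D\subset\ker\nabla_w$ for some complete flag $w$.*

*Proof.* Let $u=g-h\in\ker D$ with $g,h$ polyhedral and sublinear. Subdivide $E$ into finitely many $n$-dimensional cones on which $g$ and $h$ are linear. For $|t|\le1$, the function $f_t=-g-h+tu$ is concave, so $\partial_Mf_t(0)$ is the finite set of its gradients on these cones. The vector $\sigma(Df_0)$ belongs to this set for every $t$. It is therefore the gradient on the same cone for two values of $t$, and $u$ vanishes on that cone.

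Given finitely many elements of $\ker D$, take a common subdivision. Their span is the union of finitely many subspaces, each consisting of the functions that vanish on one cone. So it equals one of these subspaces. Hence the sets $\operatorname{int}\{u=0\}$, $u\in\ker D$, together with the complements of all hyperplanes, have the finite intersection property. Let $\mathcal V$ be an ultrafilter containing them.

Call a linear function positive if it is positive on a member of $\mathcal V$. This is a total vector order. Like every such order in finite dimensions, it is lexicographic with respect to some complete flag $w$. Write $u\in\ker D$ as a maximum of minima of linear functions. By the lexicographic maximum rule, $u=\langle\nabla_wu,\cdot\rangle$ on a member of $\mathcal V$. Since $u$ also vanishes on a member of $\mathcal V$, we get $\nabla_wu=0$. □

We turn to the computation of the entire subdifferential. The passage to the directional derivative in [4, Theorem 3.17] cannot be avoided by any exact calculus that discards information.

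**Theorem 3.9.** *Let $n\ge2$, and let $D$ be a calculus of arbitrary dimension on a class containing all convex germs. If $Df$ determines the set $\partial_Mf(0)$ for every $f$ in the class, then $D$ is injective. The same holds for $\partial^0_M$ and for $\partial_{Cl}$.*

*Proof.* Suppose that $Du=0$ and $u(x^j)\ne0$ for some sequence $x^j\to0$. Pass to a subsequence and choose coordinates so that $x^j/|x^j|$ tends to the first basis vector. After passing to a further subsequence, the first two coordinates $t_j,y_j$ of $x^j$ satisfy $0<t_{j+1}\le t_j/2$ and $|y_j|\le2^{-j}t_j$.

Let $\theta$ interpolate the points $(t_j,y_j)$ affinely and vanish for $t\le0$. Its slopes are absolutely summable, so its derivative has bounded variation and $\theta$ is DC. Put

$$q(x)=x_2-\theta(x_1),\qquad v=\max(\min(q,|u|),-|u|).$$

Then $|v|\le|u|$, so $Dv=0$. Near each $x^j$ we have $v=q$. Hence $\partial_Mv(0)$ contains a vector with second coordinate $1$, whereas all three subdifferentials of the zero function equal $\{0\}$. □

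The rest of this section treats functions with fewer nested derivatives. Fix a smooth probability density $\varrho$ supported in the unit ball. For a Lipschitz function $g$ and an orthogonal projection $Q$, define

$$S_Qg(x)=\int g(x+|Qx|^2z)\,\varrho(z)\,dz.\tag{6}$$

This function is $C^\infty$ where $Qx\ne0$, and $S_Qg=g+O(|x|^2)$. On the ball of radius $r$ about $0$, its Lipschitz constant is at most $(1+2r)\operatorname{Lip}g$. We write $S$ when $Q$ is the identity.

**Lemma 3.10.** *Let $k\ge1$.*

*(i) If $\theta$ is Lipschitz and positively homogeneous, and $\theta_x\in\mathcal L_{k-1}$ for all $x\ne0$, then $\theta\in\mathcal L_k$.*

*(ii) Every finite-dimensional calculus on $R_l\mathcal L_k(E)$ extends to a calculus on $\mathcal L_{k-1}(l^\perp)$ with the same range.*

*Proof.* (i) We have $\theta'=\theta=\theta_0$. So $\theta\in\mathcal L_j$ implies $\theta\in\mathcal L_{j+1}$ for $0\le j<k$.

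(ii) Let $g\in\mathcal L_{k-1}(l^\perp)$, represented by a Lipschitz function on $l^\perp$. Let $\hat g$ be $Sg$ multiplied by a smooth compactly supported function equal to $1$ near $0$. The germs of $\hat g$ at all points belong to $\mathcal L_{k-1}$. With $P$ the orthogonal projection onto $l^\perp$, put $\theta(x)=\langle l,x\rangle\,\hat g(Px/\langle l,x\rangle)$ if $\langle l,x\rangle>0$, and $\theta(x)=0$ otherwise. By (i), $\theta\in\mathcal L_k(E)$. Moreover $R_l\theta=g+O(|y|^2)$. Now apply Lemma 3.2(ii). □

We say that $u$ has *slope one along* $e$ if $u(x+te)=u(x)+t$ for all $x$ and $t$. All Clarke subgradients $v$ of such a function satisfy $\langle v,e\rangle=1$. The next proposition places a function of this kind in the kernel of a given calculus, with control of its Lipschitz constant.

**Proposition 3.11.** *Let $k\ge0$, let $D$ be a calculus of dimension $N<\infty$ on $\mathcal L_k(E)$, and let $0<\eta<1$. There is a family $\mathcal A$ of at most $N^2$ subspaces of $E$, each of dimension at most $k+1$, with the following property. If*

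$$|e|>1\quad\text{and}\quad\operatorname{dist}(e,F)>1+\eta|e|\ \text{ for all }F\in\mathcal A,\tag{7}$$

*then there is $u:E\to\mathbb R$ with slope one along $e$ and $\operatorname{Lip}u<1$ whose germ belongs to $\ker D$.*

*Proof.* We use induction on $N$, for all $k$ and $E$ at once. If $N=0$, take $\mathcal A=\emptyset$ and $u=\langle e,\cdot\rangle/|e|^2$. For $N\ge1$ the proof has four steps: we define $\mathcal A$, construct a function vanishing at the roots, construct the required germ at each root, and join these functions.

*Step 1: The family $\mathcal A$ and a set $Z$.*

First let $k\ge1$. By (4) and Lemmas 3.3 and 3.10(ii), there are distinct unit vectors $l_1,\dots,l_r$ and calculi $D_i'$ on $\mathcal L_{k-1}(l_i^\perp)$, with $r+\sum\dim D_i'=N$, such that

$$Du=0\iff u'(l_i)=0\ \text{ and }\ D_i'(R_{l_i}u)=0\ \text{ for all }i.\tag{8}$$

Let $\mathcal A_i$ be the family that the induction hypothesis gives for $D_i'$. Let $\mathcal A$ consist of the spaces $\operatorname{span}(l_i,l_j)$ with $i\le j$, and the spaces $F+\mathbb Rl_i$ with $F\in\mathcal A_i$. Let $Z$ be the union of the closed rays through the $l_i$.

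Now let $k=0$, and put $\Lambda=\eta^{-2}$. We shall look for a $\Lambda$-homogeneous $u$. By (4), Lemma 3.4 and (2), each local factor of $D$ requires such a $u$ to vanish at a certain nonzero point. It also requires the germ of $u$ there to lie in the kernel of a calculus on $\mathcal L_0(E)$. Here we use that rescaling of germs preserves linear combinations and maxima. Combine the conditions at points that differ by a power of $\Lambda$. We obtain nonzero points $l_1,\dots,l_r$, not necessarily of unit length, with disjoint orbits $\Lambda^{\mathbb Z}l_i$. We also obtain calculi $D_i'$ on $\mathcal L_0(E)$, with $r+\sum\dim D_i'\le N$, such that for $\Lambda$-homogeneous Lipschitz $u$,

$$Du=0\iff u(l_i)=0\ \text{ and }\ D_i'(u_{l_i})=0\ \text{ for all }i.\tag{9}$$

For $i<j$, at most one integer $m$ satisfies $\eta<|\Lambda^ml_j|/|l_i|<1/\eta$. Let $\mathcal A$ consist of the corresponding lines $\mathbb R(l_i-\Lambda^ml_j)$, the lines $\mathbb Rl_i$, and the members of the families $\mathcal A_i$ given for the $D_i'$. Let $Z$ be the union of $\{0\}$ and the orbits.

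In both cases $|\mathcal A|\le r^2+\sum(\dim D_i')^2\le N^2$. Fix $e$ satisfying (7). We claim that there is $\rho<1$ with

$$\operatorname{dist}(e,\mathbb Rz)\ge1/\rho\qquad\text{for all }z\in Z-Z.\tag{10}$$

For $k\ge1$, each such $z$ lies in a member of $\mathcal A$. For $k=0$, either this is so, or $\pm z=z_1-z_2$ with $z_1,z_2\in Z$ and $|z_2|\le\eta|z_1|$. In the latter case the orthogonal projections onto $\mathbb Rz$ and onto $\mathbb Rz_1\in\mathcal A$ differ by at most $\eta$ in norm. Since $\mathcal A$ is finite, (10) follows from (7).

Let $\pi$ be the orthogonal projection onto $e^\perp$. By (10), $\pi$ is injective on $Z$. So the points $\pi l_i$ are nonzero and lie on distinct rays, respectively on distinct orbits.

*Step 2: A function vanishing on $Z$.* Put

$$\gamma(x)=\max\{\langle p,x\rangle\mid |p|\le\rho,\ \langle p,e\rangle=1\},\qquad \psi_0(x)=\inf_{z\in Z}\gamma(x-z).$$

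By (10), for each $z\in Z-Z$ some admissible $p$ is orthogonal to $z$. Thus $\gamma\ge0$ on $Z-Z$, and $\psi_0=0$ on $Z$. The function $\psi_0$ is finite and $\rho$-Lipschitz, and it has slope one along $e$. For $k=0$ it is $\Lambda$-homogeneous. For $k\ge1$ it is a minimum of $r$ sublinear functions, one for each ray, and so it is DC.

*Step 3: The germs at the roots.*

For $k=0$, the induction hypothesis gives $v_i\in\ker D_i'$ with slope one along $e$ and $\operatorname{Lip}v_i<1$. Put $\psi_i(x)=v_i(x-l_i)$.

For $k\ge1$, let $P_i$ be the orthogonal projection onto $l_i^\perp$, and put $e_i=P_ie$. We have $1<|e_i|\le|e|$ and $\operatorname{dist}(e_i,F)=\operatorname{dist}(e,F+\mathbb Rl_i)$ for $F\in\mathcal A_i$. So $e_i$ satisfies (7) for $\mathcal A_i$. The induction hypothesis gives $v_i\in\ker D_i'$ with slope one along $e_i$ and $\operatorname{Lip}v_i<1$.

Let $\hat v_i=S_Qv_i$, where $Q$ is the orthogonal projection of $l_i^\perp$ with kernel $\mathbb Re_i$. This function still has slope one along $e_i$. It is smooth off $\mathbb Re_i$, and at each point of that line it has the same germ as at $0$. So all its germs belong to $\mathcal L_{k-1}$. Choose a linear form $\mu_i$ with $\mu_i(l_i)=1$ and $\mu_i(e)=0$, and define

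$$\psi_i(x)=\mu_i(x)\,\hat v_i\big(P_ix/\mu_i(x)\big)\qquad(\mu_i(x)>0).$$

This function is positively homogeneous, has slope one along $e$, and has germs in $\mathcal L_{k-1}$. For $y\in l_i^\perp$,

$$\psi_i(l_i+y)=v_i(y)+O(|y|^2).\tag{11}$$

With $y=P_ix/\mu_i(x)$, its gradient is almost everywhere

$$\nabla\hat v_i(y)+\big(\hat v_i(y)-\langle\nabla\hat v_i(y),y\rangle\big)\nabla\mu_i .$$

The second term is $O(|y|)$. Hence $|\nabla\psi_i|\le\rho'$ near $l_i$ for some $\rho'<1$. The gradient is invariant under positive dilations and under translations along $e$. So the same bound holds whenever the direction of $\pi x$ is close to that of $\pi l_i$.

*Step 4: Joining the functions.* For small $\delta>0$, choose a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes beyond $\delta$, and satisfies $|t\zeta'(t)|\le\delta$. A slowly varying function of $\log t$ will do. Put

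$$d_i(x)=|\pi x-\pi l_i|\quad(k=0),\qquad d_i(x)=\Big|\frac{\pi x}{|\pi x|}-\frac{\pi l_i}{|\pi l_i|}\Big|\quad(k\ge1).$$

On each set $\{d_i\le\delta\}$ define

$$u=\psi_0+\zeta(d_i)\,(\psi_i-\psi_0).$$

For $k=0$, repeat this modification $\Lambda$-homogeneously. Elsewhere put $u=\psi_0$. By the end of Step 1, the modified regions are disjoint when $\delta$ is small.

The difference $\psi_i-\psi_0$ depends only on $\pi x$ and vanishes at $l_i$. For $k\ge1$ it is also positively homogeneous. Therefore $|\psi_i-\psi_0|\,|\nabla d_i|\le Cd_i$, with $C$ independent of $\delta$. So $\nabla u$ is a convex combination of $\nabla\psi_0$ and $\nabla\psi_i$, up to an error of norm at most $C\delta$. Also $|u-\psi_0|\le C|\pi x|$, so $u$ is continuous at the points of $\mathbb Re$. Hence $\operatorname{Lip}u<1$ for small $\delta$. Moreover, $u$ has slope one along $e$ and equals $\psi_i$ near $l_i$.

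For $k=0$, (9) now gives $Du=0$. For $k\ge1$, the restriction of $u$ to $e^\perp$ belongs to $\mathcal L_k$ by Lemma 3.10(i). Since $u(x)=u(\pi x)+\langle e,x\rangle/|e|^2$, so does $u$. Then $Du=0$ follows from (8), (11) and Lemma 3.2(i). □

To measure how well a calculus $D$ on $\mathcal F$ approximates subgradients, define its *worst-case error*

$$\operatorname{err}(D)=\inf_{\sigma}\ \sup\big\{\operatorname{dist}\big(\sigma(Df),\partial_{Cl}f(0)\big)\ \big|\ f\in\mathcal F\text{ is 1-Lipschitz near }0\big\}.$$

The infimum is over all maps $\sigma:V\to E$. The constant answer $\sigma=0$ shows that $\operatorname{err}(D)\le1$. Our second main result gives the exact number of nested derivatives needed to reach error zero.

**Theorem 3.12.** *Let $k\ge0$ and $n\ge1$.*

*(i) If $n\le k+1$, there is a calculus $D:\mathcal L_k(E)\to E$ with $Df\in\partial_Mf(0)$ for all $f$.*

*(ii) If $n\ge k+2$, every calculus of finite dimension $N\ge1$ on $\mathcal L_k(E)$ satisfies*

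$$\operatorname{err}(D)\ge(CN^2)^{-1/(n-k-1)}.$$

*Here $C\ge1$ depends only on $n$ and $k$, and $C=1$ for $k\le1$. In particular, no finite-dimensional calculus on $\mathcal L_k(E)$ yields Clarke or Mordukhovich subgradients.*

*(iii) If $n\ge k+2$ and $M\in\mathbb N$, there is a calculus on $\mathcal L_k(E)$ of dimension at most $k+2(n-k)M^{n-k-1}$ with $\operatorname{err}(D)\le(n-k)/M$.*

*Proof.* Fix a complete flag $(l_1,\dots,l_n)$ and a scale $U$.

(i) For $f\in\mathcal L_k\subset\mathcal L_{n-1}$, the germ $g=R_{l_{n-1}}\cdots R_{l_1}f$ is a Lipschitz germ on the line $\mathbb Rl_n$. Put

$$Df=\sum_{j<n}a_{(l_1,\dots,l_j)}(f)\,l_j+g^U(l_n)\,l_n .$$

This linear map obeys the lexicographic maximum rule. By Lemma 2.1, $Df\in\partial_Mf(0)$.

(ii) Let $F$ be a subspace of dimension $k+1$, and let $\hat e$ be uniformly distributed on $\mathcal S(E)$. The density of $\operatorname{dist}(\hat e,F)^2$ on $(0,1)$ is proportional to

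$$t^{(n-k-1)/2-1}(1-t)^{(k-1)/2}.$$

Hence $\operatorname{dist}(\hat e,F)\le\varepsilon$ has probability at most $C\varepsilon^{n-k-1}$. For $k\le1$ the second factor is nondecreasing, and we may take $C=1$. The bound also holds for subspaces of smaller dimension.

Let $0<\eta<\varepsilon<(CN^2)^{-1/(n-k-1)}$, and take $\mathcal A$ from Proposition 3.11. Some unit vector $\hat e$ has distance greater than $\varepsilon$ from every member of $\mathcal A$. Then $e=\hat e/(\varepsilon-\eta)$ satisfies (7), and we obtain a function $u$.

Both $u$ and $-u$ are 1-Lipschitz and lie in $\ker D$. Their Clarke subdifferentials lie in the two hyperplanes $\langle v,\hat e\rangle=\pm(\varepsilon-\eta)$. Whatever $\sigma(0)$ is, its distance from one of these hyperplanes is at least $\varepsilon-\eta$. Let $\eta\downarrow0$ and let $\varepsilon$ increase to its bound.

(iii) Put $m=n-k$ and $g=R_{l_k}\cdots R_{l_1}f$, a Lipschitz germ in $m$ variables. Divide each facet of the unit cube in these variables into $M^{m-1}$ equal cubes. Let $Df$ consist of the $k$ components along $(l_1,\dots,l_k)$ and the values of $g^U$ at the centers of the small cubes. This is a calculus of dimension at most $k+2mM^{m-1}$.

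By (3), the mean of $\nabla g^U$ over the unit cube belongs to $\partial_{Cl}g(0)$. Together with the first $k$ components it gives an element of $\partial_{Cl}f(0)$, by Lemma 2.1(i). Each coordinate of this mean is the difference of the integrals of $g^U$ over two opposite facets. If $f$ is 1-Lipschitz, then so is $g^U$, and the midpoint rule computes each difference with error at most $\sqrt m/M$. The total error is at most $m/M$. □

A locally Lipschitz function is *semismooth* at $x$ if it is directionally differentiable there and $\langle v,h\rangle-f'(x;h)=o(|h|)$ uniformly for $v\in\partial_{Cl}f(x+h)$ [15, 20]. Convex functions are semismooth, and so are compositions of semismooth functions [15].

**Corollary 3.13.** *Let $\mathcal F$ be the class of germs of functions that are semismooth on a neighborhood of $0$, or any larger class contained in $\mathcal L_1(E)$. A finite-dimensional calculus on $\mathcal F$ that yields Mordukhovich subgradients exists if and only if $n\le2$, and the same holds for Clarke subgradients. For $n\ge3$, every calculus of finite dimension $N\ge1$ on $\mathcal F$ satisfies*

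$$\operatorname{err}(D)\ge N^{-2/(n-2)}.$$

*Proof.* For $n\le2$, restrict the calculus of Theorem 3.12(i) to $\mathcal F$.

Let $n\ge3$, and let $\varphi$ be Lipschitz and positively homogeneous. The function $S\varphi$ from (6) is smooth off $0$, and for $x\neq0$,

$$\nabla S\varphi(x)=\int\nabla\varphi(x+|x|^2z)\,\varrho(z)\,dz+O(|x|).\tag{12}$$

Euler's identity gives $\langle\nabla S\varphi(x),x\rangle=\varphi(x)+O(|x|^2)$. So $S\varphi$ is semismooth everywhere and has directional derivative $\varphi$ at $0$. By Lemma 3.2(ii), $D$ extends to $\mathcal L_1(E)$ with the same range.

Take the positively homogeneous function $u$ constructed for this extension in the proof of Theorem 3.12(ii). Then $\pm Su\in\mathcal F$ and $D(Su)=0$. By (12), $Su$ is 1-Lipschitz near $0$, and $\partial_{Cl}(Su)(0)$ lies in the same hyperplane as $\partial_{Cl}u(0)$. The same estimate follows. □

*Remark 3.14.* The lower bounds also apply to deterministic procedures that choose several calculi adaptively, with total dimension at most $N$. Apply the proof to the product of the calculi chosen for $f=0$. On the two resulting functions the procedure receives the same answers and makes the same choices.

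## 4 Examples

The first example relates our results to the planar formulas of [4] and separates Clarke from Mordukhovich subgradients.

*Example 4.1.* Let $n=2$ and $f=g-h$ with $g,h$ sublinear. In the notation of [4],

$$\nabla_{(l,l')}f=d_g(l;l')-d_h(l;l').$$

These are the endpoints of the directed supporting faces. By Theorem 3.7(ii), they are the only selections of the Clarke subdifferential on DC germs that obey a sum rule and a maximum rule.

The maximum rule cannot be dropped from that statement. The mean of $\nabla f'$ over the unit disc is a linear selection of $\partial_{Cl}$. It vanishes on $|x_1|$ but not on $x_1$, so it is not a calculus.

Now let $W$ consist of the four flags $(\pm e^1),(\pm e^2)$ of length one. Khan and Yuan [13] proved that

$$\tfrac12\big(f'(e^1)-f'(-e^1),\ f'(e^2)-f'(-e^2)\big)\in\partial_{Cl}f(0)$$

for locally Lipschitz, directionally differentiable $f$ on $\mathbb R^2$. So $D_W$ yields Clarke subgradients. By Theorem 3.7(i), it yields no Mordukhovich subgradients. The function used in that proof is

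$$u(x)=\tfrac12\big(|x_1+x_2|-|x_1-x_2|\big).$$

Its symmetric subdifferential at $0$ is the boundary of the square with vertices $\pm e^1,\pm e^2$. By [4, Theorem 3.14] this is the visualization of its directed subdifferential. The answer $0$ forced by $D_Wu=0$ falls into the hole of this set.

The next example shows concretely why lexicographic differentiation does not extend to all Lipschitz functions.

*Example 4.2.* Let $U$ be a scale containing $\{2^{-j}\mid j\in\mathbb N\}$. On $\mathcal L_0(\mathbb R^2)$ consider the calculus

$$Df=\big(f^U(e^1),\ (R_{U,e^1}f)^U(e^2)\big).$$

It coincides with $\nabla_{(e^1,e^2)}$ on DC germs. Let $s(t)$ be the distance from $t$ to the set $\{0\}\cup\{\pm2^j\mid j\in\mathbb Z\}$, and put $f(x)=s(x_1+x_2)$. Then $f^U=f$, $f(e^1)=0$ and $R_{U,e^1}f(y)=|y_1+y_2|$. Hence $Df=(0,1)$, while

$$\partial_{Cl}f(0)=\operatorname{co}\{(-1,-1),(1,1)\}.$$

The function $x_2-f(x)$ lies in $\ker D$ and has slope one along $(-1,1)$. By Theorem 3.12(ii), adding finitely many further components cannot repair this defect for all Lipschitz functions.

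The last two examples mark the limits of the results.

*Example 4.3.* Let $\mathcal F$ be the smallest class on $\mathbb R$ containing all polynomials that vanish at $0$. Each of its germs is a polynomial to the right of $0$. The first $N$ coefficients of that polynomial form a calculus, because its kernel consists of the germs that are $o(t^N)$ as $t\downarrow0$. For $N\ge2$ this calculus does not annihilate $t^2$. So Lemma 3.2 and Theorem 3.5(i) can fail for a class that does not contain all convex germs.

*Example 4.4.* Fix a scale $U$ and an orthonormal basis $e^1,\dots,e^n$. For $h\in E$, the map

$$D_hf=\Big(f^U(h),\ \big((f^U)_h\big)^U(e^1),\dots,\big((f^U)_h\big)^U(e^n)\Big)$$

is a calculus on $\mathcal L_0(E)$ of dimension at most $n+1$. For each fixed $f$, Rademacher's theorem shows that the last $n$ entries equal $\nabla f^U(h)$ for almost every $h$. By (3), this is a Mordukhovich subgradient. Thus a randomly chosen calculus succeeds almost surely on each function, in the spirit of the random directions of Kakade and Lee [10]. Theorem 3.12(ii) says that for $n\ge2$ no single choice succeeds on all functions.

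## 5 Conclusions

On DC functions, the directed subdifferential contains every finite-dimensional exact calculus, and lexicographic gradients are the only way such a calculus reaches Mordukhovich subgradients. For semismooth functions, finite-dimensional exact calculi deliver subgradients in at most two variables. In the borderline case $n=k+1$, our construction uses an ultrafilter, so it proves existence and does not give an algorithm.

Two questions remain open. For fixed $n\ge k+2$, Theorem 3.12 places the least dimension needed for error $\varepsilon$ between constant multiples of $\varepsilon^{-(n-k-1)/2}$ and $\varepsilon^{-(n-k-1)}$, and we do not know the exact exponent. It would also be useful to classify the finite-dimensional calculi on Lipschitz semialgebraic germs, where higher-order components as in Example 4.3 may appear.
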